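# The Exact Contamination Floor in Kernel Regression and the Weights That Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for regression with contaminated data contain a term that vanishes with the sample size and a floor that does not. The floor stated for kernel-based robust Markov subsampling (KRMS) is $48M^2\theta$, where $M$ bounds the response and $\theta$ is the contaminated proportion of the sample. We determine the smallest floor that any estimator can have. For every continuous kernel, every given covariate distribution and every $\theta<1/2$, the minimax excess risk over a ball of the reproducing kernel Hilbert space (RKHS) whose functions are bounded by $M$ converges to
$$\max\{\|g\|_{L^2}^2:\ \|g\|_K\le R,\ \|g\|_{L^1}\le M\theta/(1-\theta)\}.$$
Corresponding exact formulas hold for noise of bounded variance and for symmetric unimodal noise. A weighted kernel ridge regression, with weights chosen by a semidefinite program, attains the floor. A second estimator combines the floor with a faster learning rate than that of KRMS. Both results hold for uniformly ergodic Markov chain samples.

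## 1 Introduction

When a fixed share of a dataset is corrupted, more data eventually stop improving the fit. The remaining error is then the main measure of a robust method. Anonymous (n.d.), henceforth the KRMS paper, studies this error for regression in an RKHS. Its main result, Theorem 8, concerns a uniformly ergodic Markov chain (u.e.M.c.) sample of size $n$ with responses in $[-M,M]$ and contamination level $\theta$, denoted there by $\theta'$. With probability $1-\delta$, it bounds the excess risk by
$$C\ln(2/\delta)\,n^{-\min\{q/(2-q),\,1/(1+s)\}}+48M^2\theta,\tag{1}$$
where $q$ is an approximation exponent and $s$ is a covering exponent. The second term ignores the kernel, the covariate distribution and the noise level. We ask what should replace it.

Earlier work falls into three groups.

(i) *General theory.* Two models that become identical after contamination give a lower bound, called the modulus of continuity (He & Simpson, 1993; Chen et al., 2018). The median attains it in the symmetric unimodal location model (Huber, 1964). Minimum-distance and testing estimators apply much more widely, but their guarantees lose constant factors (Donoho & Liu, 1988; Chen et al., 2016).

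(ii) *Robust nonparametric regression.* Rates have been studied for fixed grids (Du et al., 2018), kernel methods with corrupted labels (Chinot, 2019), Lipschitz functions (Zhao & Wan, 2024) and smoothing splines (Moradi et al., 2025). The closest recent work is Li & Neykov (2026), which treats star-shaped classes, including RKHS balls, with a known covariate distribution and a stronger, adaptive adversary. It finds a contamination term of order $\theta$ for noise of bounded variance, and of order $\theta^2$ up to logarithms for sub-Gaussian noise and function increments. These papers do not give the exact risk.

(iii) *Optimal recovery.* Regularization with a suitable parameter is optimal when the signal and the error both lie in ellipsoids (Melkman & Micchelli, 1979). Semidefinite relaxations for such problems appear in Beck & Eldar (2007). For errors bounded in $\ell_1$, Foucart & Liao (2024) obtain an optimal method under an additional checkable condition.

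The modulus measures half the diameter of the set of functions compatible with the data, whereas the minimax error is governed by its radius. For a general subset of a Hilbert space, the squares of these quantities can differ by a factor approaching two. We show that in kernel regression their worst-case values coincide. The contamination needed to conceal a random function is bounded below by a concave functional of its covariance, and under two linear constraints this functional is minimized at rank one.

This gives three contributions. First, Theorem 3 identifies the exact floor for every kernel, covariate distribution and $\theta<1/2$, in three response models. Second, Theorems 1 and 2 construct weights with which kernel ridge regression reaches it, in polynomial time for the usual kernels in fixed dimension. Third, Theorem 4 and Corollary 1 improve both terms of (1). Our estimators differ from KRMS and use the covariate distribution. Proposition 1 shows that such information cannot be dropped if the exact constant is wanted. For bounded responses, dropping it costs at most a factor of 16.

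Section 2 sets out the model and Section 3 the estimators. Section 4 states the results, Section 5 evaluates the floor in examples, and Section 6 concludes. Tools and proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Contaminated regression model

Let $\mathbb X\subset\mathbb R^p$ be compact. The clean law $\mathcal F$ of $(x,y)$ has covariate marginal $\mu$ and regression function $f_0(x)=\mathbb E(y\mid x)$. Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mu)$ and $L^1(\mu)$. Under squared loss, the excess risk is
$$\mathcal R_{\mathcal F}(f)-\mathcal R_{\mathcal F}(f_0)=\|f-f_0\|^2 .$$

**Condition 1.** The sample $\{(x_i,y_i)\}_{i=1}^n$ is a stationary u.e.M.c. with mixing time at most $\tau$ and stationary law $\mathcal P=(1-\theta)\mathcal F+\theta\mathcal Q$. Here $0\le\theta<1/2$ and $\mathcal Q$ is arbitrary.

Independent samples have $\tau=1$. We put $\bar\theta=\theta/(1-\theta)$, and write $\mathcal Fh$, $\mathcal Ph$ and $\mathcal P_nh$ for the clean, contaminated and empirical means of $h$.

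**Condition 2.** We have $|f_0|\le M$, and the clean conditional laws of $y$ belong to a specified one of the following models.

- **(B)** $|y|\le M$.
- **(V)** $\operatorname{Var}(y\mid x)\le\sigma^2$.
- **(S)** Given $x$, the noise $y-f_0(x)$ has a specified bounded, symmetric, unimodal density $\nu$ with finite variance and distribution function $\Phi$.

Model (B) is the setting of (1). In this model we clip the observed responses to $[-M,M]$, which changes only $\mathcal Q$.

### 2.2 Reproducing kernel Hilbert space and its modulus

Let $K$ be a continuous positive semidefinite kernel with RKHS $\mathcal H_K$. Put $\kappa=\sup_xK(x,x)^{1/2}$ and $\mathcal B_R=\{f:\|f\|_K\le R\}$, where $R>0$.

**Condition 3.** $f_0\in\mathcal B_R$ and $\kappa R\le M$.

In models (V) and (S) one may simply take $M=\kappa R$.

Each model has a cost function $\psi$, a scale $\sigma_0$ and, for $a\ge b$, a score $u_{a,b}(y)\in[-1,1]$ with a centering constant $c_{a,b}$. In the table, $w=(a-b)/2$, $t=y-(a+b)/2$ and $k=w+\sigma^2/w$. In model (V) we set $u_{a,a}=0$.

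| Model | $\psi(w)$ | $\sigma_0$ | $u_{a,b}(y)$ | $c_{a,b}$ |
|---|---|---|---|---|
| (B) | $w/M$ | $M$ | $y/M$ | $(a+b)/(2M)$ |
| (V) | $w^2/(w^2+\sigma^2)$ | $\sigma$ | $\operatorname{sign}(t)\{1-(1-\lvert t\rvert/k)_+^2\}$ | $0$ |
| (S) | $2\Phi(w)-1$ | $1/\{2\nu(0)\}$ | $\operatorname{sign}(t)$ | $0$ |

In each case $\psi$ is nondecreasing and $\sigma_0^{-1}$-Lipschitz on $[0,\infty)$, and $v\mapsto\psi(\sqrt v)$ is concave. The modulus is
$$\Omega(\alpha)=\max\Big\{\|g\|^2:\ g\in\mathcal B_R,\ \int\psi(|g|)\,d\mu\le\alpha\Big\}.\tag{2}$$
Since $\mathcal B_R$ is compact in $C(\mathbb X)$, the maximum is attained and $\Omega$ is nondecreasing and right-continuous.

## 3 Methodologies

Fix $\delta\in(0,1)$. For a family of $k$ test functions we use the tolerance
$$r(k)=\{40\tau\ln(2k/\delta)/n\}^{1/2}.$$

KRMS weights each observation by its own residual score. We choose the weights jointly. The first step finds an interval of plausible function values in each small region of $\mathbb X$. A wide interval consumes contamination, so few intervals can be wide. The second step selects the weights that give the best error guarantee for these intervals.

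For $\zeta>0$, partition $\mathbb X$ into Borel cells $C_1,\dots,C_J$ with representatives $\xi_j$, such that
$$R\,\|K(x,\cdot)-K(\xi_j,\cdot)\|_K\le\zeta\qquad(x\in C_j).\tag{3}$$
Put $\mu_j=\mu(C_j)$ and $\mathbf K=(K(\xi_i,\xi_j))_{i,j}$. Let $\mathcal A$ be a grid of $[-M,M]$ that contains the endpoints and has spacing at most $\zeta$.

**Algorithm 1** (Minimax kernel reweighting)

1. Set $r=r(2J|\mathcal A|^2)$ and $e_j=\mu_j\zeta/\sigma_0+r\sqrt{\mu_j}+2r^2$.
2. For each cell $j$ and all $a\ge b$ in $\mathcal A$, with $w=(a-b)/2$, check
$$\mathcal P_n\Big[\mathbf 1_{C_j}\frac{1\pm u_{a,b}}2\Big]\ge(1-\theta)\mu_j\frac{1\pm c_{a,b}+\psi(w)}2-e_j.\tag{4}$$
Discard $a$ from cell $j$ if the inequality with $+$ fails. Discard $b$ if the one with $-$ fails.
3. Let $a_j$ and $b_j$ be the largest and smallest remaining values. Set $\hat y_j=(a_j+b_j)/2$ and $\hat w_j=(a_j-b_j)/2+\zeta$. If some cell has no remaining value, return $0$.
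4. Solve the semidefinite program
$$V=\min_{v\ge0,\ \lambda\ge0}\Big\{\sum_jv_j\hat w_j^2+\lambda R^2:\ \mathbf K^{1/2}\operatorname{diag}(\mu_j-v_j)\mathbf K^{1/2}\preceq\lambda I\Big\}.\tag{5}$$
5. Let $\tilde f$ minimize $\sum_jv_j\{f(\xi_j)-\hat y_j\}^2+\lambda\|f\|_K^2$ over $\mathcal H_K$. On $C_j$, return $\hat f=\tilde f(\xi_j)$, clipped to $[-M,M]$.

The second estimator needs no cells, so its rate depends on the covering numbers of the ball rather than directly on $p$. It builds on estimation by robust tests (Birgé, 2006), but compares $L$ candidates at a time. Let $\mathcal G\subset\mathcal B_R$ be an $\varepsilon$-net of $\mathcal B_R$ in $L^2(\mu)$ with $N$ elements, and let $L\ge2$ be an integer.

**Algorithm 2** (Elimination by $L$-tuples)

1. Set $r=r(3LN^L)$ and $e=r+2\varepsilon/\sigma_0$.
2. For each $(f_1,\dots,f_L)\in\mathcal G^L$, define pointwise $a=\max_if_i$, $b=\min_if_i$, $w=(a-b)/2$, $u=u_{a,b}$ and $c=c_{a,b}$. Let $A_i$ and $B_i$ be the sets on which $i$ is the first index attaining the maximum and the minimum, respectively.
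3. For each $i$ and both choices $\chi=1$ and $\chi=\min(1,w/M)$, put $\chi_i=\chi\mathbf 1_{A_i\cup B_i}$ and
$$h_i=\frac\chi2\{\mathbf 1_{A_i}(1+u)+\mathbf 1_{B_i}(1-u)\},$$
$$m_i=\int\frac\chi2\{\mathbf 1_{A_i}(1+c+\psi(w))+\mathbf 1_{B_i}(1-c+\psi(w))\}\,d\mu.$$
Mark $f_i$ as eliminated unless
$$\mathcal P_nh_i\ge(1-\theta)m_i-e\|\chi_i\|-2r^2.\tag{6}$$
4. Clip the functions that were never eliminated to $[-M,M]$. Return the center of the smallest $L^2(\mu)$ ball containing them, or $0$ if there are none.

**Remark 1.** (i) Both algorithms use $R$, $\mu$, the response model and upper bounds for $\theta$ and $\tau$. (ii) Algorithm 1 needs $O((n+J)|\mathcal A|^2)$ operations for (4), followed by a semidefinite program and a linear system of size $J$. It never solves the nonconvex problem (2). (iii) Algorithm 2 searches a net, and we make no claim about its efficiency.

## 4 Theoretical Results

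### 4.1 Validity of reweighting

The first result is deterministic. It shows that $V$ is a computable error certificate and that the modulus controls it.

**Theorem 1.** *Let $\kappa R\le M$, and run Steps 4–5 of Algorithm 1 with any $\hat y_j$ and any $\hat w_j>0$. Every $f\in\mathcal B_R$ with $|f(\xi_j)-\hat y_j|\le\hat w_j$ for all $j$ satisfies $\|\hat f-f\|\le\sqrt V+\zeta$. Moreover,*
$$\sqrt V\le\Omega\Big(\sum_j\mu_j\psi(\hat w_j+\zeta)\Big)^{1/2}+\zeta.$$

**Theorem 2.** *Under Conditions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat f-f_0\|\le\Omega(\bar\theta+\gamma)^{1/2}+2\zeta,\qquad\gamma=6\zeta/\sigma_0+4r\sqrt J+8Jr^2.$$

If $x\mapsto K(x,\cdot)$ is Hölder continuous with exponent $\beta$, we can take $J=O(\zeta^{-p/\beta})$. Balancing the terms makes $\zeta$ and $\gamma$ of order $\{\tau\ln(n/\delta)/n\}^{\beta/(2\beta+p)}$, and the running time is polynomial in $n$. This covers Gaussian, Laplacian and Matérn kernels.

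**Remark 2.** Algorithm 1 uses $\mu$ only through the cell masses. These may be replaced by the cell frequencies of $n$ independent clean unlabeled covariates, with $e_j$ multiplied by 5. If $\zeta\le\sigma_0$, the excess risk is then at most $\Omega(\bar\theta+C\gamma)+C\gamma$ with probability at least $1-2\delta$, where $C$ depends only on $M$ and $\sigma_0$.

### 4.2 Asymptotic minimax risk

Let $\mathfrak M_n(\theta)=\inf_{\hat f}\sup\mathbb E\|\hat f-f_0\|^2$. The infimum is over all estimators. The supremum is over all clean laws with marginal $\mu$, all $\mathcal Q$ and all chains satisfying Conditions 1–3.

**Theorem 3** (Exact floor). *For every $K$, $\mu$ and $\theta\in[0,1/2)$, in each of the models (B), (V) and (S),*
$$\mathfrak M_n(\theta)\ge\Omega(\bar\theta)\quad\text{for all }n,\qquad\lim_{n\to\infty}\mathfrak M_n(\theta)=\Omega(\bar\theta).$$
*Algorithm 1 attains the limit. Also, for every estimator and every $n$, some admissible independent sampling model gives $\|\hat f-f_0\|^2\ge\Omega(\bar\theta)$ with probability at least $1/2$.*

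The lower bound is the classical two-point argument; the new statement is that it is attained. It applies to every subsampling scheme, including KRMS, with $\theta$ the contamination level of the full dataset.

**Proposition 1** (Role of the covariate distribution). *Consider model (B).*

*(a) Suppose Conditions 1–3 hold and $\mathcal B_R$ contains an $\varepsilon$-net of size $N$ in the supremum norm. Put $r=r(N^2)$. An estimator that uses neither $\mu$ nor $\theta$ satisfies, with probability at least $1-\delta$,*
$$\|\hat f-f_0\|^2\le16\,\Omega(\bar\theta+2\varepsilon/M+4r+4r^2).$$

*(b) For each $\theta\in(0,1/20]$, there are a kernel and two covariate distributions for which no single sequence of estimators attains both floors.*

### 4.3 Generalization bound

The next theorem does not require $f_0\in\mathcal H_K$ or $\kappa R\le M$.

**Theorem 4.** *Suppose Conditions 1 and 2 hold and $\min_{f\in\mathcal B_R}\|f-f_0\|\le\varepsilon$. With $r=r(3LN^L)$, put $\Delta=\sqrt{2L}\,(r+2\varepsilon/\sigma_0)$. With probability at least $1-\delta$, Algorithm 2 satisfies*
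$$\|\hat f-f_0\|\le\Big\{\frac L{L-1}\,\Omega(\bar\theta+2\Delta+2\Delta^2)\Big\}^{1/2}+2\varepsilon.\tag{7}$$
*In model (B), on the same event,*
$$\|\hat f-f_0\|\le\Big(\frac L{L-1}\Big)^{1/2}M\big(\bar\theta^{1/2}+5\Delta\big)+2\varepsilon.\tag{8}$$

To compare with (1), we recall its two assumptions. The unit ball has supremum-norm covering numbers satisfying $\ln\mathcal N(\varepsilon)\le c_s\varepsilon^{-s}$. For some $q\in(0,1]$ and all $\lambda>0$,
$$\inf_{f\in\mathcal H_K}\{\|f-f_0\|^2+\lambda\|f\|_K^2\}\le c_q\lambda^q.$$

**Corollary 1.** *Assume Condition 1, model (B) and these two assumptions. For each $\eta>0$ there is a constant $C$, independent of $n$, $\delta$ and $\theta$, for which Algorithm 2 can be tuned as follows.*

*(a) With probability at least $1-\delta$,*
$$\|\hat f-f_0\|^2\le(1+\eta)M^2\bar\theta+C\Big\{n^{-\frac{2q}{2q+s}}+\frac{\ln(2/\delta)}n\Big\}.$$

*(b) If Condition 3 holds and $\theta>0$, then with probability at least $1-\delta$, part (a) holds with $q=1$ and also*
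$$\|\hat f-f_0\|^2\le(1+\eta)\Omega(\bar\theta)+C\Big(1+\frac{\Omega(\bar\theta)}{\bar\theta^2}\Big)\Big\{n^{-\frac2{2+s}}+\frac{\ln(2/\delta)}n\Big\}.$$
*Consequently, if $\Omega(1)>0$, then $\mathfrak M_n(\theta_n)/\Omega(\bar\theta_n)\to1$ whenever $\theta_nn^{1/(2+s)}\to\infty$.*

The exponent $2q/(2q+s)$ is the familiar one for clean independent data (Steinwart et al., 2009). For $s<2$ it is strictly larger than the exponent in (1): it exceeds $1/(1+s)$ when $q>1/2$, and $q/(2-q)$ when $q\le1/2$. For $s\ge2$, Sudakov's inequality allows $s=2$ for the $L^2(\mu)$ net, so our exponent is never smaller. By Theorem 3, the term $\Omega(\bar\theta)$ cannot be reduced. We do not claim that the speed of convergence to a positive floor is optimal.

## 5 Examples

**Example 1** (A closed form). Let $\mu$ be uniform on $[0,1]$ and $K(x,x')=\min(x,x')-xx'$. Then $\|g\|_K^2=\int g'^2$ with $g(0)=g(1)=0$, and $\kappa=1/2$. Take model (B) and $R=2M$. The sharp Nash inequality on the line (Carlen & Loss, 1993) is
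$$\Big(\int g^2\Big)^3\le\frac{27}{16\pi^2}\Big(\int|g|\Big)^4\int g'^2.$$
Equality holds for $g(x)=A\{1+\cos(2\pi x/\ell)\}\mathbf 1\{|x|\le\ell/2\}$ and its translates. Both constraints in (2) are tight when $A\ell=M\bar\theta$ and $\ell^3=\pi^2\bar\theta^2/2$. This function fits in $[0,1]$ when $\bar\theta\le\sqrt2/\pi$. Hence, for all $\theta\le0.31$,
$$\Omega(\bar\theta)=\Big(\frac{27}{4\pi^2}\Big)^{1/3}M^2\bar\theta^{4/3}.$$
The table gives the floors in units of $M^2$.

| $\theta$ | 0.01 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| Floor in (1) | 0.48 | 4.8 | 9.6 | 14.4 |
| Exact floor | 0.0019 | 0.047 | 0.139 | 0.285 |

**Example 2** (The spaces of the KRMS paper). On $[0,\pi]$, let $\|g\|_K^2=\sum_kg_k^2/\lambda_k$ in the orthonormal cosine basis, and let $\mu$ have a density bounded away from zero. Put $d(\lambda)=\sum_k\lambda_k/(\lambda_k+\lambda)$. The Cauchy–Schwarz inequality gives
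$$\|g\|_\infty^2\le Cd(\lambda)(\|g\|^2+\lambda\|g\|_K^2).$$
In models (B) and (S), $\psi(w)\ge w\psi(M)/M$ on $[0,M]$, so every $g$ feasible for $\Omega(\bar\theta)$ has $\|g\|_1\le C\theta$. Using $\|g\|^2\le\|g\|_1\|g\|_\infty$ and solving the resulting quadratic inequality gives
$$\Omega(\bar\theta)\le C\theta^2d(\lambda)+\lambda R^2.$$
For the periodic Gaussian kernel, $\lambda_k=e^{-k^2\omega^2/2}$, and the floor is $O(\theta^2\sqrt{\ln(1/\theta)})$. For the Sobolev space of order $m$, it is $O(\theta^{4m/(2m+1)})$.

**Example 3** (Heavy contamination). Keep the periodic Gaussian kernel, take $\mathcal N(0,\sigma^2)$ noise and fix any $\theta<1/2$. The floor tends to zero as $\sigma\to0$. Otherwise, a subsequence of maximizers in (2) would converge uniformly to a nonzero $g\in\mathcal B_R$. This function is analytic and hence nonzero almost everywhere. The integrals in (2) would then tend to $1>\bar\theta$, a contradiction.

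## 6 Conclusion

The term $48M^2\theta$ in the KRMS bound can be replaced by the modulus $\Omega(\theta/(1-\theta))$, and by nothing smaller. This holds separately for each kernel and covariate distribution, at every contamination level below one half. Weighted kernel ridge regression reaches this value when its weights are chosen jointly. It remains open whether a polynomial-time method can achieve the guarantee of Theorem 4, and how fast the minimax risk approaches a positive floor.

## A Main Tools for Theoretical Results

### A.1 Reduction to one function

The following lemma connects the radius of a set of candidates with the two-point modulus. Its last step is the rank argument of Barvinok (1995) and Pataki (1998).

**Lemma 1.** *Let $g_1,\dots,g_k\in\mathcal H_K$ satisfy $\sum_i\|g_i\|_K^2\le R^2$, and put $S=(\sum_ig_i^2)^{1/2}$. Then*
$$\|S\|^2\le\Omega\Big(\int\psi(S)\,d\mu\Big).$$

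*Proof.* We may assume that some $g_i$ is nonzero. Let $\phi=(\phi_1,\dots,\phi_d)^\top$ be an $\mathcal H_K$-orthonormal basis of their span. Write $g_i=\beta_i^\top\phi$, and put $\Gamma_0=\sum_i\beta_i\beta_i^\top$ and $G=\int\phi\phi^\top d\mu$. The set
$$\mathcal C=\{\Gamma\succeq0:\ \operatorname{tr}\Gamma=\operatorname{tr}\Gamma_0,\ \operatorname{tr}(G\Gamma)=\operatorname{tr}(G\Gamma_0)\}$$
is compact and convex. The functional
$$\Psi(\Gamma)=\int\psi\big(\sqrt{\phi^\top\Gamma\phi}\big)\,d\mu$$
is continuous and concave, so it attains its minimum over $\mathcal C$ at an extreme point $\Gamma_*$.

Suppose $\Gamma_*$ has rank at least two. The symmetric matrices supported on its range form a space of dimension at least three. Some nonzero matrix $E$ in this space therefore has $\operatorname{tr}E=\operatorname{tr}(GE)=0$. Then $\Gamma_*\pm tE\in\mathcal C$ for small $t$, which contradicts extremality.

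Thus $\Gamma_*=\beta\beta^\top$. The function $g=\beta^\top\phi$ satisfies
$$\|g\|_K^2=\operatorname{tr}\Gamma_0\le R^2,\qquad\|g\|^2=\|S\|^2,\qquad\int\psi(|g|)\,d\mu\le\Psi(\Gamma_0)=\int\psi(S)\,d\mu.\qquad\square$$

### A.2 Scores and deviations

**Lemma 2.** *In each response model the following hold.*

*(a) For $a\ge b$, $w=(a-b)/2$ and any conditional law in the model with mean $m$,*
$$c_{a,b}+\psi(w)-\frac{|m-a|}{\sigma_0}\le\mathbb Eu_{a,b}(y)\le c_{a,b}-\psi(w)+\frac{|m-b|}{\sigma_0}.$$

*(b) For $|m|\le M$, the model contains laws $G_m$, depending measurably on $m$, with mean $m$ and $\mathrm{TV}(G_m,G_{-m})=\psi(|m|)$.*

*Proof.* In model (B), $\mathbb Eu_{a,b}=m/M$, which gives (a). For (b), take the law on $\{-M,M\}$ with mean $m$.

In model (S), $\mathbb Eu_{a,b}=2\Phi(m-(a+b)/2)-1$. This function of $m$ is $2\nu(0)$-Lipschitz, and equals $\psi(w)$ at $a$ and $-\psi(w)$ at $b$. For (b), take the density $\nu(\cdot-m)$. Symmetry and unimodality give the stated distance.

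In model (V), the case $w=0$ is immediate. For $w>0$ we have $u_{a,b}(y)\ge2t/k-t^2/k^2$ for every $t$. If $m=a$, then $\mathbb Et=w$ and $\mathbb Et^2\le w^2+\sigma^2=wk$, so $\mathbb Eu_{a,b}\ge w/k=\psi(w)$. By symmetry, $\mathbb Eu_{a,b}\le-\psi(w)$ if $m=b$. The score has Lipschitz constant $2/k\le1/\sigma$, and translating the law gives (a) for general $m$. For (b), put mass $\psi(|m|)$ at $m+\sigma^2/m$ and the rest at zero. This law has mean $m$ and variance $\sigma^2$. Take $G_0=\delta_0$. $\square$

**Lemma 3.** *Assume Condition 1. Fix $k$ measurable functions with values in $[0,1]$, and put $r=r(k)$. With probability at least $1-\delta$, each of them satisfies*
$$|\mathcal P_nh-\mathcal Ph|\le r(\mathcal Ph^2)^{1/2}+r^2,\tag{9}$$
$$\mathcal P_nh\ge(1-\theta)\mathcal Fh-r(\mathcal Fh^2)^{1/2}-2r^2.\tag{10}$$

*Proof.* We use the Bernstein inequality of Paulin (2015, Theorem 3.4; Theorem 3.11 in the corrected version). For a stationary chain with pseudo spectral gap $\gamma_{\rm ps}$, a function $h$ with values in $[0,1]$ and $v=\operatorname{Var}_{\mathcal P}h$, it states that
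$$\Pr(|\mathcal P_nh-\mathcal Ph|\ge t)\le2\exp\Big\{-\frac{n^2t^2\gamma_{\rm ps}}{8(n+1/\gamma_{\rm ps})v+20nt}\Big\}.$$
The same paper shows that $\gamma_{\rm ps}\ge1/(2\tau)$ for a u.e.M.c., with the mixing time defined at total variation distance $1/4$.

If $n<2\tau$, then $r>1$ and (9) is trivial. Otherwise the probability is at most $2\exp[-nt^2/\{40\tau(v+t)\}]$. The choice $t=r\sqrt v+r^2$ has $t^2\ge r^2(v+t)$, so a union bound proves (9).

For (10), combine (9) with $\mathcal Ph^2\le\mathcal Fh^2+\theta\mathcal Qh$ and $\theta\mathcal Qh-r(\theta\mathcal Qh)^{1/2}\ge-r^2/4$. $\square$

## B Proofs of Theoretical Results

### B.1 Proof of validity of reweighting

*Proof of Theorem 1.* The constraint in (5) is equivalent to
$$\sum_j\mu_jg(\xi_j)^2\le\sum_jv_jg(\xi_j)^2+\lambda\|g\|_K^2\qquad(g\in\mathcal H_K).\tag{11}$$
Let $\mathcal L$ be the quadratic objective in Step 5. A minimizer exists even if $\lambda=0$, because the problem reduces to finite-dimensional least squares. Since $\tilde f$ is a minimizer, the right side of (11) at $g=f-\tilde f$ equals $\mathcal L(f)-\mathcal L(\tilde f)$. Hence
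$$\sum_j\mu_j\{f(\xi_j)-\tilde f(\xi_j)\}^2\le\mathcal L(f)\le V.$$
Clipping does not increase these errors, and (3) gives $|f(x)-f(\xi_j)|\le\zeta$ on $C_j$. This proves the first claim.

The dual of (5) is
$$\max\Big\{\sum_j\mu_j(\mathbf K^{1/2}\Gamma\mathbf K^{1/2})_{jj}:\ \Gamma\succeq0,\ \operatorname{tr}\Gamma\le R^2,\ (\mathbf K^{1/2}\Gamma\mathbf K^{1/2})_{jj}\le\hat w_j^2\ \text{for all }j\Big\}.$$
Both programs are strictly feasible, so both optima are attained and equal $V$.

Write an optimal $\Gamma$ as $\sum_i\beta_i\beta_i^\top$. Let $g_i$ be the minimum-norm function with values $\mathbf K^{1/2}\beta_i$ at $\xi_1,\dots,\xi_J$. Its norm is at most the Euclidean norm of $\beta_i$. With $S=(\sum_ig_i^2)^{1/2}$, we obtain
$$\sum_i\|g_i\|_K^2\le R^2,\qquad S(\xi_j)\le\hat w_j,\qquad V=\sum_j\mu_jS(\xi_j)^2.$$
The reproducing property and (3) give $|S(x)-S(\xi_j)|\le\zeta$ on $C_j$. Thus $\sqrt V\le\|S\|+\zeta$ and $\int\psi(S)\,d\mu\le\sum_j\mu_j\psi(\hat w_j+\zeta)$. Lemma 1 finishes the proof. $\square$

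*Proof of Theorem 2.* Apply Lemma 3 to the test functions in (4). Let $a_j^*$ be the grid point nearest to $f_0(\xi_j)$, so that $|f_0-a_j^*|\le2\zeta$ on $C_j$.

Consider a test function $h$ that could discard $a_j^*$. Lemma 2(a) gives
$$\mathcal Fh\ge\mu_j\frac{1\pm c_{a,b}+\psi(w)}2-\frac{\mu_j\zeta}{\sigma_0},$$
and $\mathcal Fh^2\le\mu_j$. By (10), the test is passed. So $a_j^*$ remains, and $|f_0(\xi_j)-\hat y_j|\le\hat w_j$.

Both inequalities (4) hold for the pair $(a_j,b_j)$. Adding them gives
$$\mathcal P_n\mathbf 1_{C_j}\ge(1-\theta)\mu_j\{1+\psi(\hat w_j-\zeta)\}-2e_j.$$
The left sides sum to one, and $\sum_je_j\le\zeta/\sigma_0+r\sqrt J+2Jr^2$. Since $\psi$ is Lipschitz and $\theta<1/2$,
$$\sum_j\mu_j\psi(\hat w_j+\zeta)\le\bar\theta+4\sum_je_j+2\zeta/\sigma_0\le\bar\theta+\gamma.$$
Now apply Theorem 1. $\square$

*Proof of Remark 2.* Let $\hat\mu_j$ be the frequencies, and define $\hat e_j$ as $e_j$ with $\hat\mu_j$ in place of $\mu_j$. By (9), outside an additional event of probability $\delta$, we have $|\hat\mu_j-\mu_j|\le r\sqrt{\mu_j}+r^2$ for all $j$. This implies $\sqrt{\mu_j}\le\sqrt{\hat\mu_j}+2r$, and then
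$$e_j+|\hat\mu_j-\mu_j|\le5\hat e_j,\qquad\sum_j|\hat\mu_j-\mu_j|\le\gamma.$$
The factor multiplying $\mu_j$ in (4) lies in $[0,1]$, so $a_j^*$ still remains. In the proofs of Theorems 1 and 2, changing the masses from $\hat\mu_j$ to $\mu_j$ alters the sum of costs by at most $3\gamma$. It alters each sum of squares, for $S$ or for the clipped errors, by at most $4M^2\gamma$. Since $\zeta\le\sigma_0\gamma$, the stated bound follows. $\square$

### B.2 Proof of the asymptotic minimax risk

*Proof of Theorem 3.* Let $g$ attain $\Omega(\bar\theta)$. Let $\mathcal F_\pm$ have marginal $\mu$ and conditional laws $G_{\pm g(x)}$ from Lemma 2(b). Their total variation distance is $T=\int\psi(|g|)\,d\mu\le\bar\theta$.

The probability measure $\mathcal P=(\mathcal F_+\vee\mathcal F_-)/(1+T)$ dominates both $(1-\theta)\mathcal F_+$ and $(1-\theta)\mathcal F_-$. An independent sample from $\mathcal P$ is therefore admissible under both clean laws. For any estimate,
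$$\tfrac12\|\hat f-g\|^2+\tfrac12\|\hat f+g\|^2=\|\hat f\|^2+\Omega(\bar\theta).\tag{12}$$
Taking expectations gives the lower bound on $\mathfrak M_n$. By (12), at least one of the two losses is always at least $\Omega(\bar\theta)$, which gives the probability statement.

For the upper bound, the loss of Algorithm 1 never exceeds $4M^2$. With $\zeta$ and $\delta$ fixed, Theorem 2 gives
$$\limsup_{n\to\infty}\mathfrak M_n(\theta)\le\{\Omega(\bar\theta+7\zeta/\sigma_0)^{1/2}+2\zeta\}^2+4M^2\delta.$$
Let $\zeta,\delta\to0$ and use right-continuity. Letting them decrease slowly with $n$ gives a single sequence of estimators that attains the limit. $\square$

*Proof of Proposition 1.* (a) We use a minimum-distance estimator in the manner of Yatracos (1985). For $f,f'$ in the net, set
$$T_n(f,f')=\mathcal P_n[(y-f)\operatorname{sign}(f'-f)],$$
and let $T(f,f')$ be its expectation. Let $\hat f$ minimize $\max_{f'}T_n(f,f')$. After rescaling, (9) shows that $|T_n-T|\le D:=4M(r+r^2)$ for all pairs, with probability at least $1-\delta$.

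Let $f^*$ be a net point within $\varepsilon$ of $f_0$. Then $T(f^*,f')\le\varepsilon+2M\theta$ for every $f'$. The definition of $\hat f$ gives $T(\hat f,f^*)\le\varepsilon+2M\theta+2D$. Therefore
$$(1-\theta)\|\hat f-f^*\|_1\le\mathcal P|\hat f-f^*|=T(\hat f,f^*)+T(f^*,\hat f)\le4M\theta+2\varepsilon+2D.$$
It follows that $\|\hat f-f_0\|_1\le4M\bar\theta+5\varepsilon+4D$. Apply (2) to $(\hat f-f_0)/4\in\mathcal B_R$.

(b) Take $\mathbb X=\{1,2\}$, $K(x,x')=\mathbf 1\{x=x'\}$ and $R=M$. Let $\mathcal P$ put mass $3/8$ on each $(j,M)$ and $1/8$ on each $(j,-M)$. It is a contamination of each of the four laws
$$\mathcal F_{j,\pm}=(\mathcal P-\theta\delta_{(j,\pm M)})/(1-\theta).$$
For fixed $j$, both laws have the same marginal, whose smaller mass is $m=(1/2-\theta)/(1-\theta)$, at $j$. Their regression functions equal $M(1/4\mp\theta)/(1/2-\theta)$ at $j$ and $M/2$ at the other point. They lie in $\mathcal B_M$ because $\theta\le1/20$.

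Half their difference has $L^1$ norm $M\bar\theta$ and squared $L^2$ norm $M^2\bar\theta^2/m$. This equals $\Omega(\bar\theta)$, because $\|g\|^2\le\|g\|_1^2/m$ for every $g$. As in (12), an estimator attaining this floor must converge under $\mathcal P$ to the midpoint of the two regression functions. The midpoint equals $M/(2-4\theta)$ at $j$ and $M/2$ at the other point. It differs for $j=1$ and $j=2$, so the two requirements are incompatible. $\square$

### B.3 Proof of the generalization bound

*Proof of Theorem 4.* Apply Lemma 3 to all the functions $h_i$ and $\min(1,w/M)$ in Algorithm 2. There are at most $3LN^L$ of them. We work on the resulting event.

*Step 1: a good candidate survives.* Choose $f^*\in\mathcal G$ with $\|f^*-f_0\|\le2\varepsilon$, and consider a tuple with $f_i=f^*$. Then $a=f^*$ on $A_i$ and $b=f^*$ on $B_i$. Lemma 2(a) and the Cauchy–Schwarz inequality give
$$\mathcal Fh_i\ge m_i-\sigma_0^{-1}\int\chi_i|f^*-f_0|\,d\mu\ge m_i-2\varepsilon\|\chi_i\|/\sigma_0.$$
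Since $0\le h_i\le\chi_i$, inequality (10) implies (6). Thus $f^*$ survives.

*Step 2: a tuple of survivors has small variance.* For any tuple,
$$\sum_ih_i=\chi,\qquad\sum_im_i=\int\chi\{1+\psi(w)\}\,d\mu,\qquad\sum_i\|\chi_i\|\le\sqrt{2L}\,\|\chi\|.$$
The last bound holds because each $x$ belongs to at most two of the sets $A_i\cup B_i$. If all members survive, summing (6) yields
$$\mathcal P_n\chi\ge(1-\theta)\int\chi\{1+\psi(w)\}\,d\mu-\Delta\|\chi\|-\Delta^2.\tag{13}$$
With $\chi=1$ this gives $\int\psi(w)\,d\mu\le\bar\theta+2\Delta+2\Delta^2$.

Let $\bar f$ be the mean of the tuple and $g_i=(f_i-\bar f)/\sqrt L$. Then $\sum_i\|g_i\|_K^2\le R^2$. Also $\sum_ig_i^2\le w^2$ pointwise, since numbers in an interval of length $2w$ have variance at most $w^2$. Lemma 1 gives
$$\frac1L\sum_i\|f_i-\bar f\|^2\le\Omega(\bar\theta+2\Delta+2\Delta^2).\tag{14}$$
Clipping contracts pairwise distances, so (14) also bounds the variance of the clipped tuple.

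*Step 3: a second variance bound in model (B).* Take $\chi=\min(1,w/M)$, so that $\chi\psi(w)\ge\chi^2$. By (9),
$$\mathcal P_n\chi\le(1-\theta)\int\chi\,d\mu+\theta+r(\|\chi\|+\sqrt\theta)+r^2.$$
Combining this with (13) and $r\le\Delta/2$ gives
$$(1-\theta)\|\chi\|^2\le(\sqrt\theta+\sqrt2\,\Delta)^2+\tfrac32\Delta\|\chi\|.$$
Hence $\|\chi\|^2\le(\bar\theta^{1/2}+2\Delta)^2+3\Delta\|\chi\|$, and so $\|\chi\|\le\bar\theta^{1/2}+5\Delta$. At each point, the clipped tuple lies in an interval of half-length at most $\min(w,M)=M\chi$. Its variance is therefore at most
$$M^2(\bar\theta^{1/2}+5\Delta)^2.\tag{15}$$

*Step 4: from tuples to the enclosing ball.* Let $\rho$ be the radius of the smallest ball containing the clipped survivors. Its center is a convex combination of clipped survivors on its boundary. Otherwise, moving the center toward their convex hull would reduce the radius. Some probability distribution on the clipped survivors thus has variance $\rho^2$.

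The expected empirical variance of $L$ independent draws from this distribution is $(1-1/L)\rho^2$. So $\rho^2$ is at most $L/(L-1)$ times the right side of (14), and in model (B) at most $L/(L-1)$ times (15). Finally, since $|f_0|\le M$, the clipped $f^*$ is within $2\varepsilon$ of $f_0$. Hence $\|\hat f-f_0\|\le\rho+2\varepsilon$, which proves (7) and (8). $\square$

*Proof of Corollary 1.* Fix $L$ with $L/(L-1)<1+\eta$.

(a) Put $\lambda=n^{-2/(2q+s)}$, $R^2=c_q\lambda^{q-1}$ and $\varepsilon^2=c_q\lambda^q$. The minimizer of $\|f-f_0\|^2+\lambda\|f\|_K^2$ lies in $\mathcal B_R$ and is within $\varepsilon$ of $f_0$. The covering assumption gives $\ln N\le C(R/\varepsilon)^s=C\lambda^{-s/2}$. Therefore
$$\varepsilon^2+\Delta^2\le C\{n^{-2q/(2q+s)}+\ln(2/\delta)/n\}.$$
Square (8) and apply Young's inequality to the cross term.

(b) Keep the given $R$ and take $\varepsilon=n^{-1/(2+s)}$. The last display then holds with $q=1$, and (8) gives the bound in (a).

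In model (B), dividing a feasible function by $c\ge1$ shows that $\Omega(c\alpha)\le c^2\Omega(\alpha)$. If $\Delta\le1$, it follows that
$$\Omega(\bar\theta+2\Delta+2\Delta^2)^{1/2}\le\Omega(\bar\theta)^{1/2}(1+4\Delta/\bar\theta).$$
Substitute this in (7), square and apply Young's inequality. If $\Delta>1$, the claim follows from $\|\hat f-f_0\|^2\le4M^2$.

The same scaling gives $\Omega(\bar\theta)\ge\bar\theta^2\Omega(1)$. Taking $\delta=1/n$, we obtain
$$\frac{\mathfrak M_n(\theta_n)}{\Omega(\bar\theta_n)}\le1+\eta+C\theta_n^{-2}n^{-2/(2+s)}.$$
Theorem 3 bounds this ratio below by one, and $\eta$ is arbitrary. $\square$
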